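\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\vd}{\varphi_{\dagger}}
\allowdisplaybreaks

\begin{document}

\title[A Short Proof for Iterative Nonparametric IV]{A Short Proof of the Convergence Rates for Iterative Nonparametric Regression with Discrete Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Landweber-Fridman estimator of Centorrino, F\`eve and Florens for a nonparametric regression whose error is independent of a discrete instrument. We derive both of their mean square bounds from one deterministic induction, built on a time-weighted energy inequality. The argument covers every source exponent and degree of ill-posedness that they allow, relaxes their tuning restrictions, and removes one term from each bound. The original theorem is false as printed, and its proof uses a factorization that does not hold. We therefore prove an amended statement, which assumes a weakened form of that factorization, higher moments, and a sufficiently close starting value. We end with examples that explain these conditions.
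\end{abstract}

\maketitle

\section{Introduction}

An instrument with finitely many values says little about a regression function through conditional means, but it can say a great deal through conditional distributions. Consider the model
\begin{equation}\label{eq:model}
Y=\vd(X)+U,\qquad E(U)=0,
\end{equation}
where $X$ is continuous and endogenous. If the instrument $W$ has finite support, the usual restriction $E(U\mid W)=0$ \citep{np,dffr} gives only finitely many equations. Independence of $U$ and $W$ gives a continuum of them, at the price of a nonlinear ill-posed problem. \citet{dfhjm} solve this problem by a regularized Newton method. \citet{cff}, henceforth CFF, apply the Landweber-Fridman (LF) iteration to the derivative $\vd'$. Their main result, Theorem 4.1, bounds the mean integrated squared error of the estimators of $\vd'$ and $\vd$.

In this paper we give a short proof of these bounds. CFF expand the iteration around the estimated linearization. They then need a perturbation theory for powers of a random operator, an induction on moments, and many case distinctions in the source exponent. We expand around the population linearization $A$, argue for a fixed sample, and measure errors with $H=(A^*A+I/N)^{1/2}$, where $N$ is the number of iterations. Operator errors of smaller order than $N^{-1/2}$ are then absorbed. The nonlinear terms call for a bound on the residuals, and one weighted sum of squares, read off from the descent inequality, is enough. Both bounds come out of the same induction. We use none of the lemmas or propositions of CFF.

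The theorem cannot be proved exactly as printed. Our statement differs from it in four ways.
\begin{enumerate}
\item The error of the starting value is measured on its derivative. Without this correction the theorem is false (Remark \ref{rem:prime}).
\item We assume higher moments of the sampling errors. The proof in CFF also uses higher moments, although only the second is assumed there.
\item Proposition 4.2(b) of CFF factorizes the estimated adjoint, and it is not valid (Remark \ref{rem:K}). We assume an inequality that it would imply.
\item We quantify how close to $\vd$ the iteration must start. Example \ref{ex:trap} shows that, even if their Proposition 4.2 is granted, the operator properties used by CFF do not imply the bounds without such a condition.
\end{enumerate}
Items (2)--(4) are additional hypotheses, and to that extent we fall short of the printed statement. In particular, we verify the inequality in (3) only for population operators, in a model with a binary instrument. We do not know whether the kernel estimator attains the rates without it.

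The closest earlier arguments are deterministic. The descent inequality, and induction through the variation-of-constants formula, go back to \citet{hns}. They were taken to Hilbert scales by \citet{neubauer} and \citet{en}; see \citet{kns}, and \citet{jt} for Newton methods. Those rate proofs bound each residual separately, and they rely on continuity of the derivative in a norm adapted to $A$. \citet{jin} obtains rates by an energy argument under a benchmark source condition, and \citet{gilw} prove descent and convergence with an inexact derivative. Absorbing an operator error in a regularized norm is familiar from kernel learning \citep{cdv}, and power weights in time are familiar from parabolic equations \citep{ps}. Our contribution is to combine these devices in Proposition \ref{prop:det}.

Section \ref{sec:id} recalls the model and Section \ref{sec:est} the estimator. Section \ref{sec:asy} states the results, and Section \ref{sec:ex} contains the examples. Proofs are in the Appendix.

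\subsection*{Notations} Norms are those of $L^2_X$ and $L^2_{U\times W}$, or the induced operator norms, and $|A|=(A^*A)^{1/2}$. We write $s\lesssim t$ if $s\le Ct$ for a constant $C$ that does not depend on $n$, $N$ or the iteration, and $s\asymp t$ if also $t\lesssim s$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-l})$ for every $l$.

\section{The model under independence}\label{sec:id}

Let $X\in[0,1]^p$, let $W$ have finite support and be independent of $U$, and let $\vd$ belong to $\mathcal E=\{\varphi\in L^2_X:E\varphi(X)=0\}$. Put $t(y,x,w)=f_{Y,X|W}(y,x|w)-f_{Y,X}(y,x)$. Independence means that $T(\vd)=0$, where $T$ and its derivative are
\begin{equation}\label{eq:T}
\begin{aligned}
T(\varphi)(u,w)&=\int\!\!\int_{-\infty}^{\varphi(x)+u}t(y,x,w)\,dy\,dx,\\
(T'_\varphi g)(u,w)&=\int t(\varphi(x)+u,x,w)\,g(x)\,dx.
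\end{aligned}
\end{equation}
The following is contained in Assumptions 2.1--2.3 and A.1 of CFF.

\begin{assumption}[Uniform bounds]\label{as:model}
$f_X$ is bounded away from $0$ and $\infty$. The density $f_{Y,X|W}$ and its derivative in $y$ are bounded. The operator $T'_{\vd}$ is one-to-one on $\mathcal E$.
\end{assumption}

For $e\in\mathcal E$, let
\[
\|e\|_\dagger=\sup_{g\in\mathcal E\setminus\{0\}}\langle e,g\rangle/\|T'_{\vd}g\|.
\]
Following \citet{ccln}, CFF identify $\vd$ on the set $\mathcal B_\dagger$ of functions with $\|\varphi-\vd\|<R$ and $\|\varphi-\vd\|_\dagger<1/M$, for constants $R$ and $M$. They require the limit of the starting value to lie in this set.

\section{Estimation}\label{sec:est}

Let $D^{-1}:L^2_X\to\mathcal E$ be integration in $x_1$ followed by centering. It is bounded and one-to-one. As in CFF, it is treated as known, and $\vd=D^{-1}\vd'$ with $\vd'\in L^2_X$. Put $A_\varphi=T'_\varphi D^{-1}$ and $A=A_{\vd}$.

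From an IID sample of size $n$, form the kernel density estimators described in Section \ref{app:as}. Substituting them for the densities in $t$ defines $\hat t$. Then \eqref{eq:T} defines $\hat T$, $\hat T'_\varphi$ and $\hat A_\varphi=\hat T'_\varphi D^{-1}$. This is the form of the estimator analyzed in Section 4 of CFF. The adjoint is estimated by
\begin{equation}\label{eq:adj}
(\hat A^*_\varphi\psi)(x)=\frac1{\hat f_X(x)}\sum_w\int_{x_1}^1\!\int
\hat f_{Y,X,W}(\varphi(\xi)+u,\xi,w)\,\hat f_{Y-\varphi(X)}(u)\,\tilde\psi(u,w)\,du\,d\xi_1,
\end{equation}
where $\xi=(\xi_1,x_{-1})$ and $\tilde\psi(u,w)=\psi(u,w)-n^{-1}\sum_i\psi(u,W_i)$. It need not be the exact adjoint of $\hat A_\varphi$. We truncate $\hat f_X$ from below at a small positive constant, since it can otherwise vanish. Restricting $u$ to an interval $[-\ell_n,\ell_n]$, as CFF do, changes nothing below.

Given a starting value $\hat\varphi'_0$ and a step $c>0$ with $c\|A\|^2<1$, the LF estimator is
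\begin{equation}\label{eq:LF}
\hat\varphi'_{j+1}=\hat\varphi'_j-c\,\hat A^*_{\hat\varphi_j}\hat T(\hat\varphi_j),\qquad \hat\varphi_j=D^{-1}\hat\varphi'_j,
\end{equation}
stopped after a nonrandom number $N=N(n)$ of steps.

\section{Asymptotic Properties}\label{sec:asy}

Let $\varphi_0=D^{-1}\varphi'_0$ be nonrandom. In CFF it is the probability limit of $\hat\varphi_0$; here it may also depend on $n$. The sampling errors are
\[
\hat\delta=\|\hat T(\vd)\|,\qquad
\hat\gamma=\|\hat A_{\vd}-A\|\vee\|\hat A^*_{\vd}-A^*\|,\qquad
\hat\iota=\|\hat\varphi'_0-\varphi'_0\|.
\]

\begin{assumption}[Source condition]\label{as:source}
$\varphi'_0-\vd'=|A|^\beta v$, with $\beta>0$ and $\|v\|\le1$.
\end{assumption}

\begin{assumption}[Link condition]\label{as:link}
For some $a>1$, $\|T'_{\vd}g\|\asymp\|(D^{-1}D^{-1*})^{a/2}g\|$ on $\mathcal E$.
\end{assumption}

\begin{assumption}[Sampling errors]\label{as:mom}
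For every $l\ge 2$, $E\hat\delta^l=O(\delta_n^l)$ and $E\hat\gamma^l=O(\gamma_n^l)$, where $\delta_n\ge n^{-1/2}$.
\end{assumption}

These correspond to Assumptions 4.3, 4.4 and 4.6 of CFF. The link condition is written there as $(T'^*_{\vd}T'_{\vd})^{1/2a}\sim D^{-1}$, and we give it its standard Hilbert scale meaning. CFF assume only second moments, for $\hat T$ and $\hat A^*$, but their Lemma A.3 takes all moments of $\hat\gamma$ as given. Throughout,
\[
\theta=\frac1{a+1}<\frac12,\qquad \beta_0=1-2\theta,\qquad H=(A^*A+I/N)^{1/2}.
\]
By Lemma \ref{lem:link}, the link condition gives
\begin{equation}\label{eq:link}
\|D^{-1}z\|\asymp\||A|^\theta z\|\le\|H^\theta z\|,\qquad
\|D^{-1}z\|_\dagger\asymp\||A|^{-\beta_0}z\|\ge\|H^{-\beta_0}z\|.
\end{equation}
Thus membership in $\mathcal B_\dagger$ is itself a source condition, with exponent $\beta_0$.

\begin{assumption}[Stability of the adjoint]\label{as:adj}
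There are constants $\Lambda,r_0>0$ and nonnegative sequences $\lambda_n$ and $\zeta_n=o(N^{-1/2})$ with the following property. W.o.p., every iterate $\varphi=\hat\varphi_j$, $j<N$, for which $\|H^{-\beta_0}(\varphi'-\vd')\|\le r_0$ satisfies, with $e=\varphi-\vd$ and for all $g$,
\begin{equation}\label{eq:stab}
\|(\hat A^*_\varphi-\hat A^*_{\vd})^*g\|\le
\Lambda\min\{\|e\|\|H^\theta g\|,\|Hg\|\}+\lambda_n\|e\|\|Hg\|+\zeta_n\|g\|.
\end{equation}
\end{assumption}

\begin{assumption}[Tuning parameters]\label{as:tune}
$h_u^{-1}=O(N)$ and, for some $\epsilon'>0$,
\[
\delta_nN^{1-\theta}+\gamma_n\sqrt N+\lambda_n\delta_n\sqrt N=O(N^{-\epsilon'}).
\]
\end{assumption}

Let $\kappa_n=\inf_{|u|\le\ell_n}f_U(u)$. Assumption 4.7 of CFF requires $\delta_nN=O(1)$, $\gamma_nN^{(1+\epsilon)/2}\to0$ and $(h_u^2\kappa_n)^{-1}=O(N^{\epsilon/2})$, with $\epsilon<1/2$. It therefore implies Assumption \ref{as:tune} whenever $\lambda_n\lesssim(h_u^2\kappa_n)^{-1}$.

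\begin{remark}\label{rem:K}
Proposition 4.2(b) of CFF asserts that $\hat A^*_\varphi=\hat A^*_{\vd}K$ along the iteration, with $\|K-I\|\le M(h_u^2\kappa_n)^{-1}\|e\|$. W.o.p., $\|(\hat A^*_{\vd})^*g\|\le\|Ag\|+\hat\gamma\|g\|\le2\|Hg\|$. The assertion would thus give \eqref{eq:stab} with the middle term alone and $\lambda_n=2M(h_u^2\kappa_n)^{-1}$. However, the map $K$ constructed there translates $\psi$ by $e(x)$ and multiplies it by a density ratio, and only the ratio is estimated. This map depends on $x$, so it is not an operator on $L^2_{U\times W}$. Even for a fixed $x$ with $e(x)\neq0$, we have $\|K-I\|\ge1$, because $\psi$ and $K\psi$ have disjoint supports when $\psi$ lives on a short interval. This is why \eqref{eq:stab} is a hypothesis here. Its first term requires no factor close to the identity; see Section \ref{sec:ex}.
\end{remark}

The work is done by the following deterministic result.

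\begin{proposition}\label{prop:det}
Let $A$ be a bounded operator between Hilbert spaces, with $c\|A\|^2<1$. Let $0<\theta<1/2$, $\beta_0=1-2\theta\le b<1$ and $\Lambda,r_0>0$. There are $\eta,C_0>0$, depending only on these data, such that the following holds for all $N\ge1$ and $\delta,\gamma,\lambda\ge0$. Let
\[
z_{j+1}=z_j-c(A^*+S_j)(Az_j+q_j),\qquad 1\le j\le N,
\]
where the vectors $q_j$ and operators $S_j$ satisfy, whenever $\|H^{-\beta_0}z_j\|\le r_0$,
\begin{align}
\|q_j\|&\le\delta+\gamma\|z_j\|+\Lambda\|H^\theta z_j\|^2,\label{eq:hq}\\
\|S_j^*g\|&\le\Lambda\min\{\|H^\theta z_j\|\|H^\theta g\|,\|Hg\|\}+\lambda\|H^\theta z_j\|\|Hg\|+\gamma\|g\|\quad\forall g.\label{eq:hS}
\end{align}
Put $\omega_t=\|H^{-t}z_1\|+\delta N^{(1+t)/2}$. If $\omega_{\beta_0}$, $\lambda\omega_0$ and $\gamma\sqrt N$ are at most $\eta$, then
\[
\|H^\mu z_{N+1}\|\le C_0\,\omega_b\,N^{-(b+\mu)/2},\qquad\mu\in\{0,\theta\}.
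\]
\end{proposition}

Applied to \eqref{eq:LF}, it yields the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:model}, \ref{as:source}--\ref{as:tune} and \ref{as:ker} hold. Let $\epsilon\in(0,1)$, $\beta_\epsilon=\beta\wedge(1-\epsilon)$ and $\iota_n=(E\hat\iota^2)^{1/2}$, and suppose that $E\hat\iota^4=O(1)$. There is $r>0$, independent of $n$ and of the starting value, such that if w.o.p.
\begin{equation}\label{eq:start}
\|\varphi_0-\vd\|_\dagger\le r,\qquad N^{\beta_0/2}\,\hat\iota\le r,\qquad\lambda_n\|\hat\varphi'_0-\vd'\|\le r,
\end{equation}
then
\begin{align*}
\left(E\|\hat\varphi'_N-\vd'\|^2\right)^{1/2}&=O\left(\delta_n\sqrt N+N^{-\beta_\epsilon/2}+\iota_n\right),\\
\left(E\|\hat\varphi_N-\vd\|^2\right)^{1/2}&=O\left(\delta_nN^{\frac a{2(a+1)}}+N^{-\frac{\beta_\epsilon}2-\frac1{2(a+1)}}+N^{-\frac1{2(a+1)}}\iota_n\right).
\end{align*}
\end{theorem}

Each bound in CFF has one more nonnegative term, proportional to $\gamma_n$, which turns out to be unnecessary. If only second moments are assumed and ``w.o.p.'' is weakened to ``with probability tending to one'', the same proof gives both bounds in probability.

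The first condition in \eqref{eq:start} is CFF's requirement $\varphi_0\in\mathcal B_\dagger$, for a small enough neighborhood. When $\beta>\beta_0$ it suffices that $R$ be small, since \eqref{eq:link} and H\"older's inequality give $\|\varphi_0-\vd\|_\dagger\lesssim\|\varphi_0-\vd\|^{(\beta-\beta_0)/(\beta+\theta)}$. The second condition is void if $\hat\varphi_0=\varphi_0$. The third is void if $\lambda_n=0$, but it requires a consistent starting value if $\lambda_n\to\infty$.

\begin{remark}\label{rem:prime}
CFF print $\|\hat\varphi_0-\varphi_0\|$ in place of $\hat\iota$. To see that their first bound then fails, let $g_m(x)=\sin(mx_1)$ and $\hat\varphi'_0=\varphi'_0+g_m/\ln N$. Fix $n$ and let $m\to\infty$, so that $\|\hat\varphi_0-\varphi_0\|\to0$. By \eqref{eq:adj}, each increment in \eqref{eq:LF} has the form $\hat f_X^{-1}\int_{x_1}^1G\,d\xi_1$, with $|G|$ bounded by a nonrandom $C_n$. Its inner product with $g_m$ is at most $C_n\int|\int_0^{\xi_1}g_mf_X/\hat f_X\,dx_1|\,d\xi$ in absolute value. This tends to zero in mean, by the Riemann--Lebesgue lemma and dominated convergence. Hence $E\langle\hat\varphi'_N-\vd',g_m\rangle\to1/(2\ln N)$. For $m=m_n$ large enough, the error is at least $1/(4\ln N)$, whereas the printed bound is at most of the order of a negative power of $N$.
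\end{remark}

\begin{corollary}
In Theorem \ref{thm:main}, let $N\asymp\delta_n^{-2/(1+\beta_\epsilon)}$ and $\iota_n=O(\delta_n\sqrt N)$. Then the two bounds are $O(\delta_n^{\beta_\epsilon/(1+\beta_\epsilon)})$ and $O(\delta_n^{(\beta_\epsilon+\theta)/(1+\beta_\epsilon)})$.
\end{corollary}

This follows by substitution and gives the rates of Corollary 4.2 in CFF. Their restriction $\delta_nN=O(1)$ excludes this choice of $N$. Our restriction on $\delta_nN^{1-\theta}$ admits it when $\beta_\epsilon>\beta_0$.

\section{The added conditions. A binary instrument and a counterexample}\label{sec:ex}

We first explain what \eqref{eq:stab} asks of the population adjoints $A^*_\varphi$ when $\lambda_n=\zeta_n=0$. Assumption \ref{as:model} gives $\|T'_\varphi-T'_{\tilde\varphi}\|\lesssim\|\varphi-\tilde\varphi\|$, and hence the first member of the minimum. The second follows, for small $r_0$, if half of the link condition persists near $\vd$:
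\begin{equation}\label{eq:unif}
\|T'_\varphi g\|\lesssim\|T'_{\vd}g\|\quad\text{on $\mathcal E$, whenever $\|\varphi-\vd\|_\dagger$ is small}.
\end{equation}
Indeed, let $\|H^{-\beta_0}(\varphi'-\vd')\|\le r_0$, and let $\tilde\varphi'-\vd'$ be the spectral projection of $\varphi'-\vd'$ on $\{|A|\ge N^{-1/2}\}$. By \eqref{eq:link}, $\|\tilde\varphi-\vd\|_\dagger\lesssim r_0$ and $\|\varphi-\tilde\varphi\|\lesssim N^{(\theta-1)/2}$. Therefore $\|A_\varphi g\|\lesssim\|Ag\|+N^{(\theta-1)/2}\|H^\theta g\|\lesssim\|Hg\|$.

\begin{example}[Binary instrument]
Let $p=1$, let $W=\pm1$ with equal probabilities, and let $a\ge3$ be an integer. Let $\phi$ be the standard normal density, and let $\sigma$ be smooth, compactly supported and equal to $1$ on $[-1,1]$. For small $\tau>0$, put
\[
f_{U,X|W}(u,x|w)=\phi(u)+w\sigma(u)\{k(u+x)+k(u-x)\},\quad k(u)=\tau\sum_{m\ge1}\frac{\cos\pi mu}{m^a}.
\]
Then $X$ is uniform and $U$ is independent of $W$. Extend functions of $x$ to be even and $2$-periodic, and let $\mathcal W^s$ denote the periodic $L^2$-Sobolev spaces. With $e=\varphi-\vd$,
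\[
(T'_\varphi g)(u,w)=w\int_{-1}^1\sigma(u+e(x))\,k(u+e(x)-x)\,g(x)\,dx.
\]
At $e=0$ this sends $\cos\pi mx$ to $w\tau m^{-a}\sigma(u)\cos\pi mu$, so $\|T'_{\vd}g\|\asymp\|g\|_{\mathcal W^{-a}}$. The same cosines are eigenfunctions of $D^{-1}D^{-1*}$, with eigenvalues $(\pi m)^{-2}$. Hence Assumption \ref{as:link} holds, and $\|e\|_\dagger\asymp\|e\|_{\mathcal W^a}$.

For $\|\psi\|\le1$, we have $\langle T'_\varphi g,\psi\rangle=\int_{-1}^1\Psi(e(x),x-e(x))g(x)\,dx$, where $\Psi(s,y)=E[W\psi(U,W)\sigma(U+s)k(U-y)]$. Each $\partial_s^i\Psi(s,\cdot)$ is the convolution of $k$ with a function bounded in $L^2$, so it is bounded in $\mathcal W^a$. Thus all derivatives of $\Psi$ of order at most $a$ are bounded, except $\partial_y^a\Psi$. For that one, $\sup_{|s|\le1}|\partial_y^a\Psi(s,\cdot)|$ is bounded in $L^2$, by Sobolev's inequality in $s$. If $\|e\|_{\mathcal W^a}$ is small, then $|e|,|e'|\le1/2$, and the chain rule bounds $\Psi(e(x),x-e(x))$ in $\mathcal W^a$. By duality, \eqref{eq:unif} holds.
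\end{example}

The next example concerns operators rather than a sampling model. It shows that the operator properties on which CFF base their proof do not suffice without \eqref{eq:start}.

\begin{example}[A spurious solution]\label{ex:trap}
On a Hilbert space with orthonormal basis $(\chi_i)$, let $D^{-1}\chi_i=\chi_i/i$ and $A\chi_i=i^{-a-1}\chi_i$, with $a>2$. Let $\vd=0$, $T(\varphi)=A\varphi'$ and $c=1/2$. Given any $\lambda_n\to\infty$, choose $m=m_n\to\infty$ with $4m^a\le\lambda_n$ and $m\le\ln N$. Writing $s=\langle\varphi',\chi_1\rangle$ and $t=\langle\varphi',\chi_m\rangle$, define
\[
\hat T(\varphi)=A\varphi'-\frac{st}m\chi_1-\frac{t^2}{m^2}\chi_m,
\]
and let $\hat A^*_\varphi$ be the exact adjoint of its derivative. Then $\hat\delta=\hat\gamma=0$, and
\[
\|\hat T(\varphi)-A\varphi'\|\le\|\varphi\|^2,\qquad\|(\hat A_\varphi-A)g\|\le4m^a\|\varphi\|\|Ag\|.
\]
So both conclusions of CFF's Proposition 4.2 hold, with $\|K-I\|\le\lambda_n\|\varphi\|$.

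Start at $\hat\varphi'_0=\varphi'_0=s_0\chi_1$, with any fixed $s_0\in(0,1]$. This satisfies every source condition, and $\|\varphi_0\|_\dagger=s_0$. With $t_*=m^{1-a}$, the iteration is
\begin{align*}
s_{j+1}&=s_j-\tfrac12s_j(1-t_j/m)^2,\\
t_{j+1}&=t_j+\frac{s_j^2}{2m}(1-t_j/m)-\frac{t_j(2t_j-t_*)}{2m^4}(t_j-t_*).
\end{align*}
For large $m$, $t_1=s_0^2/(2m)\ge t_*$, because $a>2$. As long as $t_j\in[t_*,1]$, we have $0\le s_{j+1}\le3s_j/4$ and $t_*\le t_{j+1}\le t_j+s_j^2/(2m)$. By induction, $t_*\le t_j\le8/(7m)$ for all $j\ge1$. Both errors are therefore at least $(\ln N)^{-a}$, and both bounds fail. When $s_0$ is small, only the third condition in \eqref{eq:start} is violated.

Now delete the term $st/m$ from $\hat T$, and start at $\hat\varphi'_0=\varphi'_0+t_*\chi_m$. Then $\hat\iota\to0$, $t_j=t_*$ for all $j$, and \eqref{eq:stab} holds with $\Lambda=2$ and $\lambda_n=\zeta_n=0$. The second bound still fails. This time only the second condition in \eqref{eq:start} is violated.
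\end{example}

\section{Conclusions}

For a fixed sample, the rates of the LF estimator follow from a descent inequality, the variation-of-constants formula and the Cauchy--Schwarz inequality. Probability is needed only to discard a negligible event. What remains open is to derive Assumption \ref{as:adj} for the kernel estimator from conditions on the distribution of the data, preferably with $\lambda_n$ bounded, so that a fixed starting value is allowed.

\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}
\section{Appendix}

\subsection{Additional Assumptions}\label{app:as}

The joint density is estimated by
\[
\hat f_{Y,X,W}(y,x,w)=\frac1n\sum_{i=1}^nk_u(y-Y_i)\,k_x(x,X_i)\,L(w-W_i).
\]
Omitting factors gives $\hat f_{Y,X}$, $\hat f_X$ and $\hat f_W$. We set $\hat f_{Y,X|W}=\hat f_{Y,X,W}/\hat f_W$, with $0/0=0$. The residual density $\hat f_{Y-\varphi(X)}$ uses the kernel $k_u$. From Assumptions A.3, A.4 and A.6 of CFF we need only the following.

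\begin{assumption}\label{as:ker}
$k_u(y)=h_u^{-1}k(y/h_u)$, with $k$ Lipschitz and compactly supported. Moreover, $|k_x(x,\xi)|\lesssim h_x^{-p}\,\mathbf 1(|x-\xi|\le Ch_x)$ and $0\le L\le L(0)=1$. The bandwidths tend to $0$, and $nh_x^ph_u^3/\ln n\to\infty$.
\end{assumption}

\subsection{Proofs for Section \ref{sec:asy}}

\subsubsection{Proof of Proposition \ref{prop:det}}

Implied constants in this proof depend only on $c,\theta,b,\Lambda$, and not on $C_0$ or $\eta$. We shall choose $C_0\ge1$ first and then $\eta\le C_0^{-2}$. Let $Q=I-cA^*A$. We use two elementary estimates:
\begin{align}
\|H^tQ^{l-1}\|&\lesssim l^{-t/2}&&(0\le t\le2,\ 1\le l\le N+1),\label{eq:spec}\\
\textstyle\sum_{j<k}(k-j)^{-s}j^{-t}&\lesssim k^{1-s-t}&&(\text{fixed }0\le s,t<1).\label{eq:beta}
\end{align}
The first follows from the spectral theorem and $x(1-x)^{l-1}\le1/l$ on $[0,1]$. The second follows by splitting the sum at $k/2$.

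Let $m_k$ be the minimum of $\omega_tk^{-t/2}$ over $t\in\{0,\beta_0,b\}$. For $j<k\le N+1$,
\begin{equation}\label{eq:m}
m_j\le(k/j)^{b/2}m_k,\qquad\delta\le m_jj^{-1/2},\qquad m_j\le\eta j^{\theta-1/2},\qquad\lambda m_j\le\eta.
\end{equation}
We prove by induction on $k\le N+1$ that
\begin{equation}\label{eq:ind}
\|H^\mu z_k\|\le C_0m_kk^{-\mu/2}\quad(\mu=0,\theta),\qquad\|H^{-\beta_0}z_k\|\le r_0.
\end{equation}
The case $k=N+1$ gives the Proposition. Suppose that \eqref{eq:ind} holds at all $j<k$; for $k=1$ the sums below are empty. Insert \eqref{eq:m} and \eqref{eq:ind} in \eqref{eq:hq} and \eqref{eq:hS}, and use $\gamma\le\eta N^{-1/2}$ and $\|g\|\le N^{t/2}\|H^tg\|$ for $t\ge0$. This gives, for $j<k$,
\begin{gather}
\|q_j\|\lesssim m_jj^{-1/2},\qquad\|S_j^*g\|\lesssim\|Hg\|,\label{eq:old}\\
\|S_j^*g\|\lesssim C_0\eta\left(j^{(\theta-1)/2}\|H^\theta g\|+j^{-\theta/2}\|Hg\|\right).\label{eq:new}
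\end{gather}

\emph{Step 1: the residuals.} Let $R_j=Az_j+q_j$. Since $C_0\eta\le\sqrt\eta$, \eqref{eq:new} gives $\|S_j\|\lesssim\sqrt\eta$, so $c\|A^*+S_j\|^2\le1$ for small $\eta$. Since $\|Hz_j\|\le\|R_j\|+\|q_j\|+N^{-1/2}\|z_j\|$, it also gives $\|S_j^*z_j\|\lesssim m_jj^{-1/2}+\sqrt\eta\,\|R_j\|$. Expanding the square, we obtain, for small $\eta$,
\[
\|z_{j+1}\|^2-\|z_j\|^2\le-c\|R_j\|^2+2c\|R_j\|\,\|q_j-S_j^*z_j\|\le-\frac c2\|R_j\|^2+\frac{Cm_j^2}j.
\]
Let $\nu=(1+b)/2$, so that $b<\nu<1$. Multiply by $j^\nu$ and sum by parts, using $j^\nu-(j-1)^\nu\le j^{\nu-1}$. By \eqref{eq:ind} and \eqref{eq:m},
\begin{equation}\label{eq:energy}
\sum_{j<k}j^\nu\|R_j\|^2\lesssim\sum_{j<k}j^{\nu-1}\left(\|z_j\|^2+m_j^2\right)\lesssim C_0^2k^\nu m_k^2.
\end{equation}

\emph{Step 2: the error.} The recursion reads $z_{j+1}=Qz_j-cA^*q_j-cS_jR_j$, so
\[
z_k=Q^{k-1}z_1-c\sum_{j<k}Q^{k-1-j}A^*q_j-c\sum_{j<k}Q^{k-1-j}S_jR_j.
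\]
Apply $H^\mu$, with $\mu\in\{-\beta_0,0,\theta\}$. As $\|H^{-1}A^*\|\le1$, the first sum contributes at most a constant times
\[
m_kk^{b/2}\sum_{j<k}(k-j)^{-(1+\mu)/2}j^{-\nu}\lesssim m_kk^{-\mu/2}.
\]
For the second sum, use the Cauchy--Schwarz inequality and \eqref{eq:energy}. Altogether,
\begin{equation}\label{eq:duh}
\|H^\mu z_k\|\lesssim\|H^\mu Q^{k-1}z_1\|+\left(1+C_0\Sigma_\mu^{1/2}\right)m_kk^{-\mu/2},
\end{equation}
where
\[
\Sigma_\mu=k^{\mu+\nu}\sum_{j<k}j^{-\nu}\|S_j^*H^\mu Q^{k-1-j}\|^2.
\]

\emph{Step 3: closing the induction.} First let $\mu=-\beta_0$. By \eqref{eq:old} and \eqref{eq:spec}, the squared norm in $\Sigma_\mu$ is $\lesssim(k-j)^{-2\theta}$. Hence $\Sigma_\mu\lesssim1$, by \eqref{eq:beta}. Since $\|H^{-\beta_0}z_1\|$ and $m_kk^{\beta_0/2}$ are at most $\eta$, \eqref{eq:duh} gives $\|H^{-\beta_0}z_k\|\lesssim\sqrt\eta$. So $\|H^{-\beta_0}z_k\|\le r_0$ for small $\eta$.

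Now let $\mu\in\{0,\theta\}$. By \eqref{eq:spec}, $\|H^\mu Q^{k-1}z_1\|\lesssim\omega_tk^{-(t+\mu)/2}$ for each $t\in\{0,\beta_0,b\}$, so this term is $\lesssim m_kk^{-\mu/2}$. Split $\Sigma_\mu$ at $j=\tau k$, where $\tau=\eta^{1/3}\le1/2$. By \eqref{eq:old} and \eqref{eq:spec}, the early steps contribute at most a constant times
\[
k^{\mu+\nu}k^{-1-\mu}\sum_{j\le\tau k}j^{-\nu}\lesssim\tau^{1-\nu}.
\]
By \eqref{eq:new} and \eqref{eq:spec}, with $l=k-j$, the later steps contribute at most a constant times
\[
\eta\tau^{-2}k^\mu\sum_{l<k}\left(k^{\theta-1}l^{-\mu-\theta}+k^{-\theta}l^{-\mu-1}\right)\lesssim\eta\tau^{-2}=\tau,
\]
where we used $\mu+\theta<1$. Thus \eqref{eq:duh} becomes
\[
\|H^\mu z_k\|\le C\left(1+C_0\eta^{(1-\nu)/6}\right)m_kk^{-\mu/2},
\]
with $C\ge1$ independent of $C_0$, $\eta$ and $k$. Take $C_0=2C$, and then $\eta$ so small that also $C_0\eta^{(1-\nu)/6}\le1$. This proves \eqref{eq:ind}. \qed

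\subsubsection{Proof of Theorem \ref{thm:main}}

Assumption \ref{as:tune} gives $N\to\infty$ and, since $\delta_n\ge n^{-1/2}$, also $N=O(n)$. Iteration \eqref{eq:LF} has the form in Proposition \ref{prop:det}, with
\[
z_j=\hat\varphi'_{j-1}-\vd',\qquad q_j=\hat T(\hat\varphi_{j-1})-Az_j,\qquad S_j=\hat A^*_{\hat\varphi_{j-1}}-A^*.
\]
Let $\Omega$ be the event on which $\hat\delta\le N^{\epsilon'/2}\delta_n$ and $\hat\gamma\le N^{\epsilon'/2}\gamma_n$, and on which the inequalities in \eqref{eq:start}, Assumption \ref{as:adj} and Lemma \ref{lem:ker}(a) hold. By Markov's inequality, $\Omega$ holds w.o.p.

On $\Omega$, by \eqref{eq:link}, conditions \eqref{eq:hq} and \eqref{eq:hS} hold with a larger nonrandom $\Lambda$ and with
\[
\delta=\hat\delta,\qquad\gamma=\hat\gamma+\zeta_n+C/n,\qquad\lambda=C\lambda_n.
\]
Moreover, for $t\ge0$,
\[
\omega_t\le\|H^{-t}(\varphi'_0-\vd')\|+N^{t/2}\left(\hat\iota+\hat\delta\sqrt N\right).
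\]
By \eqref{eq:link}, \eqref{eq:start} and Assumption \ref{as:tune}, each of $\omega_{\beta_0}$, $\lambda\omega_0=\lambda\|z_1\|+\lambda\hat\delta\sqrt N$ and $\gamma\sqrt N$ is at most $Cr+o(1)$, uniformly on $\Omega$.

Take $b=\beta_\epsilon\vee\beta_0$, and choose $r$ so that $Cr<\eta$. The norm $\|H^{-b}(\varphi'_0-\vd')\|$ is bounded: by Assumption \ref{as:source} if $b=\beta_\epsilon$, and by \eqref{eq:link} and \eqref{eq:start} if $b=\beta_0$. For large $n$, Proposition \ref{prop:det} therefore gives, on $\Omega$,
\begin{equation}\label{eq:path}
\|H^\mu z_{N+1}\|\lesssim N^{-\mu/2}\left(N^{-b/2}+\hat\iota+\hat\delta\sqrt N\right),\qquad\mu\in\{0,\theta\}.
\end{equation}

It remains to treat $\Omega^c$. Summing the increments and using Lemma \ref{lem:ker}(b) gives $E\|z_{N+1}\|^4=O(N^8)$. Hence
\[
E\left(\|z_{N+1}\|^2\mathbf 1_{\Omega^c}\right)\lesssim N^4P(\Omega^c)^{1/2}=O(N^{-2}),
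\]
which is negligible because $b+\theta<2$. Take mean squares in \eqref{eq:path}. The case $\mu=0$ is the first bound. The case $\mu=\theta$ is the second, since $\|\hat\varphi_N-\vd\|\lesssim\|H^\theta z_{N+1}\|$. \qed

\subsection{Useful lemmas}

\begin{lemma}\label{lem:link}
Assumption \ref{as:link} implies \eqref{eq:link}.
\end{lemma}

\begin{proof}
The L\"owner--Heinz inequality states that $0\le P_1\le P_2$ implies $P_1^t\le P_2^t$, for bounded operators and $0\le t\le1$ \citep{heinz}. Write $B=D^{-1}$. We have $\|Az\|\asymp\|(BB^*)^{a/2}Bz\|=\||B|^{a+1}z\|$, and therefore $\||A|^tz\|\asymp\||B|^{t(a+1)}z\|$ for $0\le t\le1$. The choice $t=\theta$ gives the first equivalence. The choice $t=\beta_0$ gives
\[
\||A|^{\beta_0}B^*g\|\asymp\||B|^{a-1}B^*g\|=\|(BB^*)^{a/2}g\|\asymp\|T'_{\vd}g\|.
\]
Since $B^*$ has dense range, $\|Bz\|_\dagger\asymp\sup_g\langle z,g\rangle/\||A|^{\beta_0}g\|=\||A|^{-\beta_0}z\|$. The comparisons with $H$ follow from the spectral theorem.
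\end{proof}

\begin{lemma}\label{lem:ker}
Let Assumptions \ref{as:model} and \ref{as:ker} hold, with $h_u^{-1}=O(N)$ and $N=O(n)$.
\begin{itemize}
\item[(a)] W.o.p., $\|\hat T(\vd+e)-\hat T(\vd)-\hat T'_{\vd}e\|\lesssim\|e\|^2+\|e\|/n$ for all $e\in L^2_X$.
\item[(b)] $\sup_\varphi\|\hat A^*_\varphi\hat T(\varphi)\|\le NG_n$, for a random variable with $EG_n^4=O(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We use Bernstein's inequality \citep[Section 2.8]{blm}. A sum of at most $n$ independent centered variables, bounded by $B$ and with variances at most $v$, exceeds $ns$ in absolute value with probability at most $2\exp\{-ns^2/(2v+2Bs/3)\}$. In particular, $\hat f_W\ge f_W/2$ w.o.p. It thus suffices to bound the remainder with $\hat f_{Y,X,W}(\cdot,\cdot,w)$ in place of $\hat t$, for each $w$. The term $\hat f_{Y,X}$ is the case $L\equiv1$.

Write $Z(y,x)=\partial_y\hat f_{Y,X,W}(y,x,w)=n^{-1}\sum_iZ_i$. Then $|Z_i|\lesssim h_x^{-p}h_u^{-2}=o(n)$ and $EZ_i^2\lesssim h_x^{-p}h_u^{-3}$. An integration by parts gives $|EZ_i|\lesssim1$. Apply Bernstein's inequality to $Z_2,\dots,Z_n$. For a constant $C_1$, and uniformly in $(y,x)$,
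\[
P(|Z|>C_1\mid Z_1)\le\pi_n:=2\exp(-nh_x^ph_u^3/C),
\]
and $\pi_n=O(n^{-l})$ for every $l$. By symmetry, $E[|Z|\mathbf 1(|Z|>C_1)]\le\pi_nE|Z_1|$. Let $V(x)=\int|Z|\mathbf 1(|Z|>C_1)\,dy$. Since $\int|Z_i|\,dy\lesssim n$, we have $V\lesssim n$ and $EV\lesssim n\pi_n$. So $E\|V\|^2\lesssim n^2\pi_n$, and $\|V\|\le1/n$ w.o.p. By Taylor's formula, the remainder at any $u$ satisfies
\[
\left|\int\!\!\int_0^{e(x)}(e(x)-s)\,Z(\vd(x)+u+s,x)\,ds\,dx\right|\le\int\left(C_1e^2+|e|V\right)dx\lesssim\|e\|^2+\|e\|\|V\|.
\]

(b) Both terms of $\hat t$ are weighted averages of the kernels $k_uk_x$, or zero. So $\iint|\hat t|\,dy\,dx\lesssim1$, and $|\hat T(\varphi)|\lesssim1$. Also $|\hat f_{Y-\varphi(X)}|\lesssim h_u^{-1}\lesssim N$. By \eqref{eq:adj}, $\|\hat A^*_\varphi\hat T(\varphi)\|\lesssim N\|\bar f\|$, where $\bar f(x)=n^{-1}\sum_i|k_x(x,X_i)|$. Now $nh_x^p\bar f(x)$ is at most a constant times a binomial variable with mean $O(nh_x^p)$, and $nh_x^p\to\infty$. Hence $E\|\bar f\|^4\le\sup_xE\bar f(x)^4=O(1)$.
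\end{proof}

\end{document}
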